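\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The Discrete Hanging Net Problem Is Asymptotically Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-dimensional counterpart of the discrete hanging chain: a rectangular net of rigid links, with arbitrary masses and unevenly spaced rows and columns, hung from hooks. Allowing the links to shorten gives a convex optimization problem. In contrast to the chain, this relaxation can fail to be exact however fine the net is. We prove that it is exact in the limit. The optimal values differ by $O(h^{1/3})$, where $h$ is the largest link length, and every optimal net is close to the unique solution of the convex problem. The main step is a discrete Nash--Kuiper theorem: any configuration whose links are all too short by at least a fixed factor lies within $O(h)$ of one in which every link has exactly the right length. For nets confined to a plane this is false, and for equal links we determine the smaller convex set that appears in the limit.
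\end{abstract}

\section{Introduction}
\label{sec:intro}

The hanging net problem asks for the shape of a net, made of two families of inextensible threads, that is fastened at some points and loaded by its own weight. The geometry of such nets goes back to Chebyshev's 1878 lecture on the cutting of cloth, see \cite{Ghys}, and their mechanics to Rivlin \cite{Rivlin}. Pipkin \cite{Pipkin} developed a version of the theory in which threads may shorten but not lengthen. The net is then a map $f$ satisfying $|\partial_1 f|\le 1$ and $|\partial_2 f|\le 1$, and minimizing its potential energy is a convex problem. Equilibria and stresses for this model are studied in \cite{Paroni,Silhavy}. All of these works treat the net as a continuum.

In the discrete problem the net consists of rigid links, and the constraints are not convex. For a single chain, Gabrys and Sremac \cite{GabSre} show that this does not matter. Whatever the masses and lengths, if the span exceeds the longest link then a convex relaxation is exact and has a unique solution. Convex formulations of the catenary are also the subject of \cite{GriVan}. It is natural to ask whether anything similar is true of a net. The same question arises in cloth simulation, where edge lengths have been imposed both as equations \cite{Gold} and as inequalities \cite{Jin}. The difficulty is that a slack chain can always take up its extra length by zigzagging, whereas in a net the zigzags must close up exactly around every cell.

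For a continuous sheet, extra length can be absorbed in wrinkles. This is the principle behind the theorem of Nash and Kuiper \cite{Nash,Kuiper}, and for Lipschitz maps it applies even when the sheet is confined to a plane \cite{DacMar,KSS}. Those constructions use wrinkles on arbitrarily small scales, which a net of links does not have. Continuum limits are known for lattices of elastic springs \cite{AliCic,LiKohn}, where a small proportion of the links may be given the wrong length at little cost. They are also known for pantographic sheets with inextensible fibers \cite{AliDel}, where the limit is a generalized elastic continuum. Non-crossing motions of planar string meshes are analyzed in \cite{PowSch}. Surfaces with exact unit edges that span curves in space are constructed in \cite{GlaPak}, but there the mesh may be chosen freely. We know of no earlier description of the shapes that a fine, freely jointed net of rigid links can approximate.

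We give such a description here. Section~\ref{sec:form} sets up the optimization problem. Section~\ref{sec:conv} states the main result, that the convex relaxation is asymptotically exact with an explicit rate, and reduces it to an approximation theorem of Nash--Kuiper type. In particular, Pipkin's model is the limit of the rigid-link model in space. Sections~\ref{sec:block} and~\ref{sec:net} prove the approximation theorem. In Section~\ref{sec:plane} we show that the relaxation need not be exact at any finite size, and that a net confined to a plane converges to a different convex model.

\section{Formulation of the Problem}
\label{sec:form}

The net is specified by its position when laid flat.

\begin{problem}
\label{prob}
Let $0=x_0<\cdots<x_{n_1}$ and $0=y_0<\cdots<y_{n_2}$. A net has a node at each point $(x_i,y_j)$ of the rectangle $\Omega=[0,x_{n_1}]\times[0,y_{n_2}]$. Horizontally or vertically adjacent nodes are joined by rigid links of arbitrary positive masses. Each node $v$ in a non-empty set $H$ is attached to a hook at a given point $q_v\in\R^3$. Find the configurations of least potential energy.
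\end{problem}

A \emph{configuration} $p$ assigns a position $p_v\in\R^3$ to each node $v$. The links turn freely at the nodes and, as in the chain and continuum models above, contact between links is ignored. The link $uv$ has length $|u-v|$.

\begin{definition}
A configuration $p$ is taut if $|p_u-p_v|=|u-v|$ for every link $uv$. It is $\kappa$-short if $|p_u-p_v|\le\kappa|u-v|$ for every link $uv$. A map on a rectangle or quadrant is $\kappa$-short if it is $\kappa$-Lipschitz in each variable separately.
\end{definition}

We extend configurations to $\Omega$ by bilinear interpolation on each cell. A $\kappa$-short configuration then becomes a $\kappa$-short map.

Suppose that each link has its center of mass at its midpoint. Let $c_v$ be half the mass of the links meeting at $v$, divided by the mass of the net. Then $c_v>0$ and $\sum_v c_v=1$. The potential energy is proportional to the height of the center of mass,
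\[
E(p):=\sum_v c_v\langle p_v,e_3\rangle ,
\]
where $e_1,e_2,e_3$ is the standard basis. Thus Problem~\ref{prob} is
\begin{equation}
\min_p\left\{E(p)\ :\ p_v=q_v \text{ for } v\in H,\quad |p_u-p_v|=|u-v| \text{ for all links } uv\right\}.
\label{eq:main}
\end{equation}

\section{Convex Formulation}
\label{sec:conv}

Replacing each link by a cable gives the convex problem
\begin{equation}
\min_p\left\{E(p)\ :\ p_v=q_v \text{ for } v\in H,\quad |p_u-p_v|\le|u-v| \text{ for all links } uv\right\}.
\label{eq:conv}
\end{equation}
Let $S:=x_{n_1}+y_{n_2}$. Any two nodes are joined by a path of length at most $S$, so both feasible sets are compact. The hypotheses of \cite{GabSre} are that the chain has some slack and that its supports are more than a link apart. Ours are of the same kind.

\begin{assumption}
\label{assump}
The numbers $h>0$, $\Lambda\ge1$, $d\in(0,S]$ and $\sigma\in(0,1)$ are such that
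\begin{enumerate}
\item every link has length in $[h/\Lambda,h]$,
\item distinct nodes $u,v\in H$ satisfy $\|u-v\|_\infty\ge d$,
\item there is a $(1-\sigma)$-short configuration $p^0$ with $p^0_v=q_v$ for $v\in H$.
\end{enumerate}
\end{assumption}

The following is our main result.

\begin{theorem}
\label{thm:main}
There is a constant $C$, depending only on $\Lambda$, with the following property. Let Assumption~\ref{assump} hold and suppose that
\[
\varepsilon:=\frac1\sigma\left(\frac{Ch}{d}\right)^{1/3}\le 1 .
\]
Then
\begin{enumerate}
\item problem \eqref{eq:conv} has a unique optimal solution $p^*$,
\label{itm:1}
\item every feasible point of \eqref{eq:conv} is within $3S\varepsilon$, at all nodes, of a feasible point of \eqref{eq:main},
\label{itm:2}
\item problem \eqref{eq:main} has an optimal solution, and every optimal solution $p$ satisfies
\[
0\le E(p)-E(p^*)\le 3S\varepsilon
\qquad\text{and}\qquad
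\sum_v c_v|p_v-p_v^*|^2\le 6S^2\varepsilon .
\]
\label{itm:3}
\end{enumerate}
\end{theorem}

The bounds do not depend on the masses. The substance of the theorem lies in the next statement, which we prove in Sections~\ref{sec:block} and~\ref{sec:net}.

\begin{theorem}
\label{thm:approx}
There is a constant $C$, depending only on $\Lambda$, with the following property. Consider a net with link lengths in $[h/\Lambda,h]$. Let $\delta\in(0,1)$, let $f$ be a $(1-\delta)$-short configuration, and let $H$ be a possibly empty set of nodes with $\|u-v\|_\infty\ge Ch\delta^{-3}$ for distinct $u,v\in H$. Then there is a taut configuration $p$ such that
\[
p_v=f_v \text{ for } v\in H
\qquad\text{and}\qquad
\max_v|p_v-f_v|\le Ch\delta^{-2}.
\]
\end{theorem}

The error is independent of the size of the net. By a diagonal argument, every map $\Z^2\to\R^3$ whose edges have length at most $1-\delta$ is therefore at bounded distance from a map whose edges all have length $1$. Constant maps $f$ show that the order $h$ is the best possible.

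To pass from energies to shapes we need a growth estimate that does not deteriorate as the net is refined. We obtain it from the Karush--Kuhn--Tucker (KKT) conditions and the discrete form of Picone's classical inequality.

\begin{lemma}
\label{lem:growth}
Under Assumption~\ref{assump}, let $p^*$ be optimal and $p$ be feasible for \eqref{eq:conv}. Then
\[
\sum_v c_v|p_v-p^*_v|^2\le 2S\,\bigl(E(p)-E(p^*)\bigr).
\]
\end{lemma}

\begin{proof}
Regard the positions $p_v$ with $v\notin H$ as the variables. Since $p^0$ is strictly feasible, the KKT conditions hold at $p^*$, see Section~5.5.3 of \cite{BoyVan}. That is, there are $\lambda_{uv}\ge0$ such that
\[
\mathcal L(p):=E(p)+\frac12\sum_{uv}\lambda_{uv}\left(|p_u-p_v|^2-|u-v|^2\right)
\]
is stationary at $p^*$ and $\mathcal L(p^*)=E(p^*)$. Put $\xi=p-p^*$, which vanishes on $H$. As $\mathcal L$ is quadratic,
\begin{equation}
E(p)\ge\mathcal L(p)=E(p^*)+\frac12\sum_{uv}\lambda_{uv}|\xi_u-\xi_v|^2 .
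\label{eq:lagr}
\end{equation}
Choose $Z>\max_v\langle p_v^*,e_3\rangle$ and let $\rho_v=Z-\langle p_v^*,e_3\rangle>0$. The vertical component of the stationarity condition is
\[
\sum_{u}\lambda_{uv}(\rho_v-\rho_u)=c_v,\qquad v\notin H,
\]
where $u$ runs over the neighbors of $v$. For each link,
\[
|\xi_u-\xi_v|^2-(\rho_u-\rho_v)\left(\frac{|\xi_u|^2}{\rho_u}-\frac{|\xi_v|^2}{\rho_v}\right)
=\rho_u\rho_v\left|\frac{\xi_u}{\rho_u}-\frac{\xi_v}{\rho_v}\right|^2\ge0 .
\]
Multiplying by $\lambda_{uv}$ and summing gives
\[
\sum_{uv}\lambda_{uv}|\xi_u-\xi_v|^2\ge\sum_v \frac{c_v|\xi_v|^2}{\rho_v}.
\]
The heights in $p^*$ differ by at most $S$. The lemma follows from \eqref{eq:lagr} on letting $Z$ decrease to the largest height.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:approx}]
The feasible set of \eqref{eq:conv} is compact and contains $p^0$, so item~\ref{itm:1} follows from Lemma~\ref{lem:growth}.

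For item~\ref{itm:2}, take $C$ from Theorem~\ref{thm:approx} and put $\delta=\sigma\varepsilon$, so that $d=Ch\delta^{-3}$. If $\bar p$ is feasible for \eqref{eq:conv}, then $f=(1-\varepsilon)\bar p+\varepsilon p^0$ is $(1-\delta)$-short and equals $q$ on $H$. Since $\bar p$ and $p^0$ agree at a hook, $|f_v-\bar p_v|\le2S\varepsilon$ for all $v$. Theorem~\ref{thm:approx} provides a feasible point of \eqref{eq:main} whose distance from $f$ is at most $Ch\delta^{-2}=d\delta\le S\varepsilon$.

Applying item~\ref{itm:2} to $p^*$ shows that \eqref{eq:main} is feasible and that its minimum lies between $E(p^*)$ and $E(p^*)+3S\varepsilon$. Lemma~\ref{lem:growth} gives the rest of item~\ref{itm:3}.
\end{proof}

We can now identify the continuum limit. It includes the case of a net fastened along a frame by more and more hooks.

\begin{corollary}
\label{cor:limit}
Let $\Gamma\subseteq\Omega$ be non-empty and closed, and let $f^0:\Omega\to\R^3$ be $(1-\sigma)$-short. Consider a sequence of nets on $\Omega$ that satisfy Assumption~\ref{assump} with $\Lambda$ and $\sigma$ fixed, $h/d\to0$, $H\subseteq\Gamma$ and $q_v=f^0(v)$. Suppose that $H\to\Gamma$ in Hausdorff distance and that the measures with mass $c_v$ at $v$ converge weakly to $\mu$. Then the optimal values of \eqref{eq:main} converge to
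\begin{equation}
\min\left\{\int_\Omega\langle f,e_3\rangle\,d\mu\ :\ f=f^0\text{ on }\Gamma,\quad f\text{ is $1$-short}\right\},
\label{eq:cont}
\end{equation}
and every sequence of optimal solutions has a subsequence that converges uniformly to a solution of \eqref{eq:cont}.
\end{corollary}

\begin{proof}
A feasible point of \eqref{eq:cont} restricts to a feasible point of \eqref{eq:conv}. By item~\ref{itm:2} of Theorem~\ref{thm:main}, the upper limit of the optimal values is at most \eqref{eq:cont}. Conversely, by the Arzel\`a--Ascoli theorem, any subsequence of optimal solutions has a uniformly convergent subsequence. Its limit is feasible for \eqref{eq:cont}, and the energies converge to the energy of the limit.
\end{proof}

\section{Filling a Single Block}
\label{sec:block}

In this section and the next we scale so that $h=1$. A \emph{column} is the set of horizontal links between $x_{i-1}$ and $x_i$, and a \emph{row} is the set of vertical links between $y_{j-1}$ and $y_j$. We call either one a \emph{strip}. All links of a strip have the same length, which we call its \emph{width}. Each cell is the crossing of one column and one row.

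Direct the links to the right and upward, and describe a configuration by its link vectors. If a cell has bottom $a$, left side $b$, top $a'$ and right side $b'$, then it closes exactly when
\begin{equation}
a'-a=b'-b .
\label{eq:cell}
\end{equation}
Link vectors that satisfy \eqref{eq:cell} in every cell determine a configuration up to translation. It is helpful to think of each column as carrying a vector upward and each row as carrying a vector to the right. Where they cross, both vectors change by the same amount. We call a cell \emph{passive} if this amount is zero.

A \emph{block} is a rectangle of cells. A \emph{state} $z=((a_i),(b_j))$ of a block assigns to each of its columns and rows a vector whose length is the width of that strip. The block \emph{converts} $z$ to $z'$ if it has a taut configuration with the vectors $z$ along its bottom and left sides and the vectors $z'$ along its top and right sides. A necessary condition is that $\Delta(z)=\Delta(z')$, where
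\[
\Delta(z):=\sum_i a_i-\sum_j b_j .
\]
We show that this condition becomes sufficient when enough strips are set aside as helpers. Let
\[
g_1=(0,1,1),\qquad g_2=(1,0,1),\qquad g_3=(1,1,0).
\]
A \emph{helper triple} consists of three consecutive columns carrying positive multiples of $e_1,e_2,e_3$, or three consecutive rows carrying positive multiples of $g_1,g_2,g_3$. These six directions lie on no quadric cone. The rank computation below is an instance, on the sphere, of the criterion of Bolker and Roth \cite{BolRot} for the infinitesimal rigidity of $K_{3,3}$.

\begin{lemma}
\label{lem:small}
For each $M$ there is $\eta=\eta(M,\Lambda)>0$ with the following property. Suppose that, in the state $z$, the last three columns and the last three rows of a block are helper triples, and that there are at most $M$ other strips. Then the block converts $z$ to every state $z'$ with $\Delta(z')=\Delta(z)$ and $|z'-z|\le\eta$. The cells that lie on no helper can be taken to be passive.
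\end{lemma}

\begin{proof}
We may fix the numbers of columns and rows. Given the bottom $a$ and left side $b$ of a cell, let $K$ be the skew map $\xi\mapsto(a-b)\times\xi$. For any real $\tau$ the rotation $e^{\tau K}$ fixes $a-b$. Hence $a'=e^{\tau K}a$ and $b'=e^{\tau K}b$ have the correct lengths and satisfy \eqref{eq:cell}.

Give a parameter $\tau_{ij}$ to each cell that lies on a helper, and keep the other cells passive. Completing the cells from the lower left to the upper right converts $z$ to a state $\Phi(z,\tau)$. The map $\Phi$ is smooth and $\Phi(z,0)=z$. Since $Ka=Kb=a\times b$, the derivative $\partial\Phi/\partial\tau_{ij}$ at $\tau=0$ has the entry $a_i\times b_j$ in column $i$ and in row $j$, and zero elsewhere. We claim that these derivatives span
\[
T:=\left\{((\dot a_i),(\dot b_j))\ :\ \dot a_i\perp a_i,\quad \dot b_j\perp b_j,\quad \sum_i\dot a_i=\sum_j\dot b_j\right\}.
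\]

For $a\ne0$ the vectors $a\times g_s$ span $a^\perp$, and for $b\ne0$ the vectors $e_r\times b$ span $b^\perp$. Thus the cells where a helper crosses a non-helper can be used to match any element of $T$ on all non-helpers. It remains to span the subspace of $T$ supported on the six helpers, which has dimension $12-3=9$. It suffices to show that the nine cells where two helpers cross give independent derivatives. After positive factors are absorbed, a linear relation among them has coefficients $t_{rs}$ with
\[
e_r\times\sum_s t_{rs}g_s=0 \quad\text{for each } r,
\qquad
\Bigl(\sum_r t_{rs}e_r\Bigr)\times g_s=0\quad\text{for each } s .
\]
The first condition says that the matrix $\sum_{r,s}t_{rs}e_rg_s^T$ is diagonal. The second says that $\sum_r t_{rs}e_r=\mu_sg_s$ for some $\mu_s$, so the same matrix equals $\sum_s\mu_sg_sg_s^T$. The off-diagonal entries of this last matrix are $\mu_1,\mu_2,\mu_3$. Hence all $\mu_s$ vanish, and so do all $t_{rs}$. This proves the claim.

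To obtain a uniform $\eta$, let the widths vary as well. Let $U$ be the open set of tuples $z$ whose vectors are non-zero and not all parallel. Let $\Pi(z)$ list the lengths of these vectors together with $\Delta(z)$. Then $\Pi$ is a submersion on $U$, and the kernel of its derivative is $T$. Therefore
\[
W:=\{(z,z')\in U\times U:\ \Pi(z)=\Pi(z')\}
\]
is a manifold whose tangent space at $(z,z)$ is $\{(\dot z,\dot z'):\dot z'-\dot z\in T\}$. The states allowed in the lemma, over all widths in $[1/\Lambda,1]$, form a compact set $\mathcal K\subset U$. By the claim, $(z,\tau)\mapsto(z,\Phi(z,\tau))$ is a submersion into $W$ near $(z,0)$ for every $z\in\mathcal K$. Its image thus contains a neighborhood in $W$ of the compact set $\{(z,z):z\in\mathcal K\}$, and any sufficiently small $\eta$ will do.
\end{proof}

To make large changes we use the well-known fact that a chain in space with fixed ends has a connected configuration space, see \cite{LenWhi}. We include a short proof.

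\begin{lemma}
\label{lem:conn}
For $r_1,\dotsc,r_m>0$ and $s\in\R^3$, the set of $(\xi_1,\dotsc,\xi_m)\in(\R^3)^m$ with $|\xi_i|=r_i$ and $\sum_i\xi_i=s$ is connected or empty.
\end{lemma}

\begin{proof}
The case $m=1$ is clear. For $m>1$, the possible values of $\xi_1+\cdots+\xi_{m-1}$ form a compact, connected, rotation-invariant set. They are therefore the vectors whose length lies in some interval $A$. Our set projects onto $\{\xi_m:|\xi_m|=r_m,\ |s-\xi_m|\in A\}$, which is a zone on a sphere and hence connected. The fibers are connected by induction. A compact set with a connected image and connected fibers is connected.
\end{proof}

\begin{lemma}
\label{lem:fill}
For each $M$ there is $N=N(M,\Lambda)\ge1$ with the following property. Suppose that, in the state $z$, the last $3N$ columns and the last $3N$ rows of a block form helper triples. Let $z'$ be a state with $\Delta(z')=\Delta(z)$ that agrees with $z$ on the helpers and on all but at most $M$ other strips. Then the block converts $z$ to $z'$.
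\end{lemma}

\begin{proof}
Call a strip \emph{active} if $z$ and $z'$ differ on it. Consider the states that agree with $z$ off the active strips and have the same value of $\Delta$. By Lemma~\ref{lem:conn}, applied to the active vectors $a_i$ and $-b_j$, they form a connected set. Hence $z$ and $z'$ are joined in this set by a finite sequence with steps of size at most $\eta$. In a shortest such sequence, the terms of even index are more than $\eta$ apart. Their active parts lie in a product of at most $M$ unit balls, so the number of steps is at most some $N(M,\Lambda)$. Repeating the last term if necessary, write the sequence as $z=z^0,z^1,\dotsc,z^N=z'$.

For $\nu\in\{1,\dotsc,N\}$, form a small block from the active strips, the $\nu$th column triple and the $\nu$th row triple. By Lemma~\ref{lem:small}, it converts the restriction of $z^{\nu-1}$ to that of $z^\nu$, using only cells on those two triples. Use the same changes at the corresponding cells of the large block, and make all remaining cells passive.

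Different values of $\nu$ use different cells. Each active strip meets the triples in the order $1,\dotsc,N$, and so reaches the $\nu$th triple carrying its vector from $z^{\nu-1}$. Each helper is used for only one value of $\nu$, and it meets the active strips before the opposite triple, just as in the small block. Passive cells transmit vectors unchanged. The result is therefore a taut configuration that converts $z$ to $z'$.
\end{proof}

\section{Assembling the Net}
\label{sec:net}

The number of helpers in Lemma~\ref{lem:fill} does not depend on the size of the block. We can therefore use large blocks, in which the helpers fit into the available slack, provided that only a bounded number of strips change in each block. We arrange this with a moving average, because consecutive moving sums differ in only one term.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take $N$ from Lemma~\ref{lem:fill} with $M=\lceil12\Lambda\rceil$, and set
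\[
w=3N+3,\qquad L=\lceil 4w/\delta\rceil,\qquad R=2L^2,\qquad C=400w^2 .
\]
Then $24\le 4w\le L\le5w/\delta$, and so $8R\le C\delta^{-2}$. Extend the net to the quadrant $[0,\infty)^2$ by strips of width $1$. Extend $f$ to the quadrant by composing it with the nearest-point projection onto $\Omega$. The extension is still $(1-\delta)$-short. Steps 1--4 use only that $f$ is $(1-\delta/2)$-short.

\medskip
\noindent\emph{Step 1: groups and bands.}
A \emph{group} is a set of consecutive strips of total width in $[2,3)$. It has fewer than $3\Lambda$ strips. No strip accounts for more than half of the total, so by the polygon inequality the strips of a group can carry vectors with sum zero. By continuity and rotation, the sum can then be any vector whose length is at most the total width. For each group and each such vector, fix one way of achieving it.

Working from left to right, divide the columns into \emph{bands}. Each band consists of groups of total width in $[L,L+3)$, followed by $N$ helper triples. This is possible because all widths are at most $1$, and each band has width at most $L+w$. Divide the rows in the same way. Let $0=X_0<X_1<\cdots$ and $0=Y_0<Y_1<\cdots$ be the boundaries of the bands. Block $(I,J)$ is $[X_I,X_{I+1}]\times[Y_J,Y_{J+1}]$.

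On the sides of every block, the helpers will carry their prescribed vectors. Let $P_I$ be the sum of these vectors over the helper columns to the left of $X_I$, and let $Q_J$ be the sum over the helper rows below $Y_J$. Define
\[
F(I,J):=f(X_I,Y_J)-P_I-Q_J .
\]
When $I$ or $J$ increases by one, $F$ changes by at most
\begin{equation}
(1-\delta/2)(L+w)+w\le L .
\label{eq:step}
\end{equation}

\medskip
\noindent\emph{Step 2: averaging.}
Put
\begin{equation}
\begin{gathered}
G(I,J):=\frac1{L^2}\sum_{r,s=0}^{L-1}F(I+r,J+s),\\
\alpha(I,J):=\frac{F(I+L,J)-F(I,J)}{L^2},\qquad
\beta(I,J):=\frac{F(I,J+L)-F(I,J)}{L^2}.
\end{gathered}
\label{eq:avg}
\end{equation}
By \eqref{eq:step} we have $|G-F|\le L^2$, $|\alpha|\le1$ and $|\beta|\le1$. Telescoping gives
\begin{equation}
G(I+1,J)-G(I,J)=\sum_{J'=J}^{J+L-1}\alpha(I,J'),\qquad
G(I,J+1)-G(I,J)=\sum_{I'=I}^{I+L-1}\beta(I',J).
\label{eq:tele}
\end{equation}
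We place the node $(X_I,Y_J)$ at $G(I,J)+P_I+Q_J$.

\medskip
\noindent\emph{Step 3: the sides of the blocks.}
Define a step function $\gamma_{I,J}:[0,\infty)\to\R^3$ as follows. For $s\in\{0,\dotsc,L-1\}$, its value on $[s,s+1)$ is $\alpha(I,J')$, where $J'$ is the element of $\{J,\dotsc,J+L-1\}$ congruent to $s$ modulo $L$. On $[L,\infty)$ it is zero.

Assign to the groups of column band $I$ consecutive intervals, starting at $0$, whose lengths are the widths of the groups. These intervals cover $[0,L)$. On the line $y=Y_J$, let each group carry vectors whose sum is the integral of $\gamma_{I,J}$ over its interval, using the choice fixed in Step 1. This is possible since $|\gamma_{I,J}|\le1$. By \eqref{eq:tele}, the vectors of the whole band, helpers included, add up to
\[
G(I+1,J)-G(I,J)+P_{I+1}-P_I .
\]
They therefore join the positions chosen for $(X_I,Y_J)$ and $(X_{I+1},Y_J)$. Define the vectors on the lines $x=X_I$ in the same way from $\beta$.

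\medskip
\noindent\emph{Step 4: the interiors of the blocks.}
The functions $\gamma_{I,J}$ and $\gamma_{I,J+1}$ agree outside one unit interval, on which $\alpha(I,J)$ is replaced by $\alpha(I,J+L)$. This interval meets the intervals of at most two groups. So the bottom and top of block $(I,J)$ differ in fewer than $6\Lambda$ columns. Likewise, its left and right sides differ in fewer than $6\Lambda$ rows. The four sides form a closed polygon, which is the condition on $\Delta$. Thus Lemma~\ref{lem:fill} fills the block. For each block, fix the filling once and for all as a function of the vectors on its sides.

We have constructed a taut configuration, which we denote by $p[f]$. It differs from $f$ by at most $L^2$ at the corners of the blocks. Every node is joined to a corner by a path of length at most $2(L+w)$, so for all $v$,
\begin{equation}
|p[f]_v-f(v)|\le L^2+4(L+w)\le R .
\label{eq:err}
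\end{equation}

The construction is also local. If $v$ lies in block $(I,J)$, then $p[f]_v$ depends only on the values $f(X_{I+r},Y_{J+s})$ with $0\le r,s\le L$. These are taken at points within $L(L+w)\le R$ of $v$ in the maximum norm. Adding a constant $\xi$ to all of them leaves the vectors on the sides of the block unchanged and adds $\xi$ to $G(I,J)$. Hence, for any other $(1-\delta/2)$-short map $\tilde f$,
\begin{equation}
\tilde f=f+\xi \text{ on } \{x:\|x-v\|_\infty\le R\}
\quad\implies\quad
p[\tilde f]_v=p[f]_v+\xi .
\label{eq:local}
\end{equation}

\medskip
\noindent\emph{Step 5: the hooks.}
Let $d=C\delta^{-3}$, so that $d\ge8R/\delta$. For $v\in H$, let $\chi_v$ be a $(4/d)$-Lipschitz function with values in $[0,1]$ that equals $1$ where $\|x-v\|_\infty\le d/4$ and $0$ where $\|x-v\|_\infty\ge d/2$. At each point, at most one of these functions is non-zero. Define
\[
\tilde f:=f+\sum_{v\in H}\chi_v\cdot\bigl(f(v)-p[f]_v\bigr).
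\]
By \eqref{eq:err}, the added term has size at most $R$ and Lipschitz constant at most $4R/d\le\delta/2$ in each variable. So $\tilde f$ is $(1-\delta/2)$-short, and we may take $p=p[\tilde f]$. Since $d/4\ge R$, \eqref{eq:local} gives $p_v=f(v)$ for all $v\in H$. Finally, \eqref{eq:err} applied to $\tilde f$ gives $|p_v-f(v)|\le2R\le C\delta^{-2}$ at every node.
\end{proof}

\section{Solutions to the Planar Case}
\label{sec:plane}

The proof above rests on the fact that a cell in space can be folded about a diagonal through any angle. We now show that the conclusion itself depends on the third dimension. Throughout this section $\Omega$ has integer side lengths, and the $n$th net is the net on $\Omega$ whose links all have length $1/n$.

In the plane, taut nets obey infinitely many additional conservation laws. Integrating such laws is the familiar idea of a height function for rhombus tilings \cite{Thurston}. It can also be viewed as lifting to the square cover of a graph, as in \cite{GHO}.

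\begin{lemma}
\label{lem:odd}
Let $a,b,a',b'$ be unit vectors in $\R^2$ that satisfy \eqref{eq:cell}. Then $\phi(a')-\phi(a)=\phi(b')-\phi(b)$ for every odd function $\phi$ from the unit circle to a real vector space.
\end{lemma}

\begin{proof}
We have $a+b'=b+a'$. If this vector is zero, then $\phi(a)+\phi(b')=0=\phi(b)+\phi(a')$. Otherwise, it is a sum of two unit vectors in only one way up to order, and so $\{a,b'\}=\{b,a'\}$.
\end{proof}

\begin{theorem}
\label{thm:counter}
Let $\Omega=[0,13]\times[0,11]$ and $\theta=199/200$. Hook the corners $(0,0)$, $(13,0)$, $(0,11)$, $(13,11)$ at the points $(0,0)$, $\theta(12,-5)$, $\theta(0,1)$, $\theta(12,6)$, respectively, of a vertical plane. Then Assumption~\ref{assump} holds for the $n$th net with $h=1/n$, $\Lambda=1$, $d=11$ and $\sigma=1/200$. However, for every $n$ and every choice of masses,
\begin{enumerate}
\item no feasible point of \eqref{eq:main} lies in the plane of the hooks,
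\item the optimal solution of \eqref{eq:conv} is not feasible for \eqref{eq:main}.
\end{enumerate}
\end{theorem}

\begin{proof}
The bilinear map on $\Omega$ with the given corner values is $\theta$-short, so it serves as $p^0$.

Suppose that a taut planar configuration meets the hooks. For a unit vector $\omega\in\R^2$, let $\phi(\omega)\in\{-1,0,1\}$ be the sign of its second coordinate. For each side of $\Omega$, add up $\phi/n$ over the directions of its links, and call the results $A_{\rm top}$, $A_{\rm bottom}$, $A_{\rm left}$ and $A_{\rm right}$. Summing Lemma~\ref{lem:odd} over all cells gives
\begin{equation}
A_{\rm top}-A_{\rm bottom}=A_{\rm right}-A_{\rm left}\le22 .
\label{eq:22}
\end{equation}
Let $\bar\omega=(12,5)/13$. If $\phi(\omega)\le0$ then $\langle\omega,\bar\omega\rangle\le12/13$. Hence $\phi(\omega)\ge26\langle\omega,\bar\omega\rangle-25$ for all unit vectors $\omega$. The $13n$ link vectors of the top side add up to $13\theta\bar\omega$, so
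\[
A_{\rm top}\ge13(26\theta-25)=11.31 .
\]
By symmetry $A_{\rm bottom}\le-11.31$. This contradicts \eqref{eq:22} and proves the first item.

Reflection in the plane of the hooks preserves problem \eqref{eq:conv}. Its optimal solution is unique by Lemma~\ref{lem:growth}, and therefore lies in that plane. This proves the second item.
\end{proof}

In this example a fine rigid net must leave the plane, although by Theorem~\ref{thm:main} its mean square distance from the plane tends to zero. Our last result describes the shapes that remain available if the net may not leave the plane at all.

\begin{definition}
\label{def:P}
Let $\mathcal P$ be the uniform closure of the set of maps $\sum_{r=1}^k\psi_r\,\omega_r:\Omega\to\R^2$, where $k\ge1$, the $\omega_r\in\R^2$ are unit vectors, and $\psi=(\psi_1,\dotsc,\psi_k):\Omega\to\R^k$ is $1$-short with respect to the norm $\|\cdot\|_1$ on $\R^k$.
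\end{definition}

\begin{theorem}
\label{thm:plane}
A map $\Omega\to\R^2$ is a uniform limit, as $n\to\infty$, of taut planar configurations of the $n$th net if and only if it belongs to $\mathcal P$. The set $\mathcal P$ is convex. For the rectangle of Theorem~\ref{thm:counter}, it is strictly smaller than the set of $1$-short maps.
\end{theorem}

\begin{proof}
Given two maps $\psi,\psi'$ as in Definition~\ref{def:P} and $t\in[0,1]$, the concatenation $(t\psi,(1-t)\psi')$ is again such a map. So $\mathcal P$ is convex.

Consider a taut planar configuration, and let $\omega_1,\dotsc,\omega_k$ be its distinct link directions up to sign. Apply Lemma~\ref{lem:odd} with $\phi(\pm\omega_r)=\pm e_r\in\R^k$. It shows that the vectors $\phi/n$ are the link vectors of a configuration $\psi$ in $\R^k$, which is $1$-short for $\|\cdot\|_1$. The original configuration is $\sum_r\psi_r\omega_r$ plus a constant, and the constant can be supplied by one more coordinate. Thus every taut planar configuration lies in $\mathcal P$, and so does every limit of them.

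For the converse, let $\mathcal E=\{\pm e_1,\dotsc,\pm e_k\}$ and $\delta\in(0,1)$. We claim that every map $\psi:[0,\infty)^2\to\R^k$ that is $(1-\delta)$-short for $\|\cdot\|_1$ is within a distance $C'(k,\delta)$ of a configuration of the unit grid with all link vectors in $\mathcal E$. Granting this, let $f=\sum_r\psi_r\omega_r$ be as in Definition~\ref{def:P}. Extend $\psi$ to the quadrant as before, and apply the claim to $x\mapsto(1-\delta)n\psi(x/n)$. The linear map $e_r\mapsto\omega_r/n$ turns the results into taut planar configurations that converge to $(1-\delta)f$. A diagonal argument then reaches every element of $\mathcal P$.

To prove the claim, we first need a substitute for Lemma~\ref{lem:fill}. Fix an even $m$ with $\delta m\ge2k+2$. Consider $m$ active columns and $m$ active rows carrying vectors in $\mathcal E$. We allow two \emph{moves} on the vectors of one column and one row:
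\[
(a,b)\mapsto(-b,-a)\qquad\text{and}\qquad(a,a)\mapsto(a',a').
\]
Both have the form $(a,b)\mapsto(a+t,b+t)$. Record a state as the list of the $2m$ vectors $a_i$ and $-b_j$. The first move transposes a column entry and a row entry, and such transpositions generate all permutations. The second move replaces a pair of opposite entries by any other such pair. Two lists with the same sum agree up to order once their opposite pairs are cancelled. Hence any two states with the same $\Delta$ are joined by a sequence of moves. There are finitely many states, so at most $N=N(k,m)\ge1$ moves are needed.

Put $w=4k^2N$. Let the last $w$ columns and the last $w$ rows of a block be helpers. Pair the $\nu$th helper column with the $\nu$th helper row, and let the vectors of these pairs run $N$ times through $\mathcal E\times\mathcal E$. If the $i$th move is $(a,b)\mapsto(a+t,b+t)$, use the pair in the $i$th run that carries $(a,b)$. Make the change $t$ where the active column crosses the helper row, and also where the active row crosses the helper column. The two helpers then reach their own crossing carrying $(a+t,b+t)$, and the change $-t$ there restores them. All other cells are passive. This gives the conclusion of Lemma~\ref{lem:fill}, with all vectors in $\mathcal E$, for changes confined to $m$ columns and $m$ rows.

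Now repeat the construction of Section~\ref{sec:net} with $L=w$, where each band consists of $L$ groups of $m$ strips followed by $w$ helpers. The vectors of a group can have as their sum any element of $(2\Z)^k$ of norm at most $m$. Let $F(I,J)$ be a point of $(2L^2\Z)^k$ nearest to $\psi(X_I,Y_J)-P_I-Q_J$. The rounding error is at most $kL^2$. With the definitions \eqref{eq:avg}, we have $\alpha\in(2\Z)^k$ and
\[
\|\alpha\|_1\le\frac{(1-\delta)(Lm+w)+w}{L}+2k\le(1-\delta)m+2+2k\le m,
\]
and the same holds for $\beta$. Number the groups in a band from $0$ to $L-1$. On the line $y=Y_J$, let group $s$ of column band $I$ carry the sum $\alpha(I,J')$, with $J'$ as in Step 3 and with a fixed choice of vectors for each sum. Treat the rows likewise. By \eqref{eq:tele}, these sides join the corner positions $G(I,J)+P_I+Q_J$. In each block at most one group of columns and one group of rows change, so every block can be filled. The distance from $\psi$ is bounded in terms of $k$, $m$ and $L$, which proves the claim.

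Finally, the contradiction in the proof of Theorem~\ref{thm:counter} persists if the four corners are moved slightly. The bilinear map used there is therefore $1$-short but not a limit of taut planar configurations, and so it does not belong to $\mathcal P$.
\end{proof}

Thus a fine net of equal rigid links is governed by a convex problem both in space and in the plane, but only in space is this always the problem obtained by replacing links with cables. The quadrilateral pattern also matters. A taut net of equilateral triangles is $1$-Lipschitz in every direction, while its cable relaxation can be stretched by the factor $2/\sqrt3$ perpendicular to one family of links. We do not claim that the exponent $1/3$ in Theorem~\ref{thm:main} is sharp. In particular, we do not know whether the error in Theorem~\ref{thm:approx}, in the absence of hooks, can be bounded by a multiple of $h$ that is independent of $\delta$.

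\begin{thebibliography}{99}

\bibitem{AliDel} J.-J. Alibert and A. Della Corte. Homogenization of nonlinear inextensible pantographic structures by $\Gamma$-convergence. \emph{Math. Mech. Complex Syst.}, 7(1), 2019.

\bibitem{AliCic} R. Alicandro and M. Cicalese. A general integral representation result for continuum limits of discrete energies with superlinear growth. \emph{SIAM J. Math. Anal.}, 36, 2004.

\bibitem{BolRot} E. D. Bolker and B. Roth. When is a bipartite graph a rigid framework? \emph{Pacific J. Math.}, 90, 1980.

\bibitem{BoyVan} S. Boyd and L. Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{DacMar} B. Dacorogna and P. Marcellini. \emph{Implicit Partial Differential Equations}. Birkh\"auser, 1999.

\bibitem{GabSre} R. Gabrys and S. Sremac. A convex optimization approach to the discrete hanging chain problem. arXiv:2510.20917, 2025.

\bibitem{GHO} S. Gangloff, B. Hellouin de Menibus, and P. Oprocha. Short-range and long-range order: a transition in block-gluing behavior in Hom shifts. arXiv:2211.04075, 2022.

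\bibitem{Ghys} \'E. Ghys. Sur la coupe des v\^etements: variation autour d'un th\`eme de Tchebychev. \emph{Enseign. Math.}, 57, 2011.

\bibitem{GlaPak} A. Glazyrin and I. Pak. Domes over curves. arXiv:2005.02555, 2020.

\bibitem{Gold} R. Goldenthal, D. Harmon, R. Fattal, M. Bercovier, and E. Grinspun. Efficient simulation of inextensible cloth. \emph{ACM Trans. Graph.}, 26(3), 2007.

\bibitem{GriVan} I. Griva and R. J. Vanderbei. Case studies in optimization: catenary problem. \emph{Optim. Eng.}, 6, 2005.

\bibitem{Jin} N. Jin, W. Lu, Z. Geng, and R. Fedkiw. Inequality cloth. In \emph{Proc. ACM SIGGRAPH/Eurographics Symposium on Computer Animation}, 2017.

\bibitem{KSS} B. Kirchheim, E. Spadaro, and L. Sz\'ekelyhidi Jr. Equidimensional isometric maps. \emph{Comment. Math. Helv.}, 90:761--798, 2015.

\bibitem{Kuiper} N. H. Kuiper. On $C^1$-isometric imbeddings I, II. \emph{Indag. Math.}, 17, 1955.

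\bibitem{LenWhi} W. J. Lenhart and S. H. Whitesides. Reconfiguring closed polygonal chains in Euclidean $d$-space. \emph{Discrete Comput. Geom.}, 13, 1995.

\bibitem{LiKohn} X. Li and R. V. Kohn. The effective energy of a lattice metamaterial. arXiv:2505.05436, 2025.

\bibitem{Nash} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60, 1954.

\bibitem{Paroni} R. Paroni. An existence theorem for inextensible nets with slack. \emph{Math. Mech. Solids}, 17, 2012.

\bibitem{Pipkin} A. C. Pipkin. Inextensible networks with slack. \emph{Quart. Appl. Math.}, 40, 1982.

\bibitem{PowSch} S. C. Power and B. Schulze. String-node nets and meshes. arXiv:1601.04539, 2016.

\bibitem{Rivlin} R. S. Rivlin. Plane strain of a net formed by inextensible cords. \emph{J. Rational Mech. Anal.}, 4:951--974, 1955.

\bibitem{Silhavy} M. \v{S}ilhav\'y. Stresses in equilibrium configurations of inextensible nets with slack. Preprint 15-2015, Institute of Mathematics, Academy of Sciences of the Czech Republic, 2015.

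\bibitem{Thurston} W. P. Thurston. Conway's tiling groups. \emph{Amer. Math. Monthly}, 97, 1990.

\end{thebibliography}

\end{document}
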